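# A Short Proof of Asymptotic Optimality for Importance Sampling of Word Patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Small p-values of word counts can be estimated by inserting words into simulated sequences. Chan, Zhang and Chen proved that two such algorithms are asymptotically optimal for a Markov chain with positive transition probabilities, when the p-value is exponentially small, the word lengths are subexponential and no word is undersampled by more than a subexponential factor. We derive their theorem from an explicit error bound that does not involve the sequence length. The proof has three elementary steps and needs no mixing estimate, Poisson approximation or division into cases. The hypotheses are checked for inverted repeats and, under a restriction on the tilting parameter, for bounded integer weight matrices and co-occurring motifs.**

## 1. INTRODUCTION

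An unusually large number of matches to a motif can point to a functional region of a DNA or protein sequence. The p-value of such a count is often approximated analytically, see Reinert et al. (2000). Error bounds for occurrences of rare words in mixing processes are given in Galves and Schmitt (1997), Abadi (2004) and Vergne and Abadi (2007). An alternative is to force the rare event in a simulation and reweight the outcome. For unions of events this idea goes back at least to Karp and Luby (1983), see Owen et al. (2019) for its history and for variance bounds.

Chan, Zhang and Chen (2008), referred to below as CZC, designed two algorithms of this kind for word counts. Their main theoretical result, Lemma 1 in their Appendix D, gives conditions for asymptotic optimality. Its proof, the only one we know of, determines the logarithmic order of the p-value. It treats short and long sequences separately, decouples widely spaced words by uniform ergodicity, applies a Poisson approximation and joins the cases through subsequences.

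None of this is needed. Whatever the preceding letters are, the chance that a word begins at the next position has a fixed lower bound. Such bounds can be multiplied over adjacent blocks, so the blocks need not be nearly independent. Asking for one word in each of $c$ parts of the sequence then bounds the probability of $c$ words from below, by a single formula for short and long sequences alike.

The algorithms and the theorem are stated in Section 2. The theorem is applied to inverted repeats in Section 3, to position specific weight matrices in Section 4 and to co-occurring motifs in Section 5. Its complete proof opens Appendix A, and the applications are verified in Appendices A.1–A.3. Two claims in the applications of CZC need correction, as shown in Appendix B. Neither affects their Lemma 1.

## 2. IMPORTANCE SAMPLING BY WORD INSERTION

### *2.1 Word counts and algorithms*

Let $\mathcal X$ be a finite alphabet with at least two letters. Under $P$, let $\mathbf s=s_0s_1\cdots s_n$ be a stationary Markov chain on $\mathcal X$ with transition probabilities $\sigma(xy)>0$. Their smallest and largest values are $\sigma_{\min}$ and $\sigma_{\max}$. The stationary distribution satisfies $\pi(y)=\sum_x\pi(x)\sigma(xy)\ge\sigma_{\min}$. For a word $\mathbf v$ of length $|\mathbf v|$, put $\sigma(\mathbf v)=\prod_{i<|\mathbf v|}\sigma(v_iv_{i+1})$.

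Let $\mathcal V$ be a finite nonempty set of nonempty words, the longest of length $\ell$. Let $N$ be the largest number of non-overlapping occurrences of words from $\mathcal V$ in $s_1\cdots s_n$. The quantity to be estimated is $p=P\{N\ge c\}$, for a positive integer $c$. As in CZC, we assume throughout that $n\ge c\ell$.

A word bank is a positive probability mass function $q$ on $\mathcal V$. Both algorithms of CZC begin by drawing $s_0$ from $\pi$.

**ALGORITHM A** (for $c=1$).

1. Draw $\mathbf v$ from $q$, and a starting position uniformly from $\{1,\ldots,n-|\mathbf v|+1\}$.
2. Write $\mathbf v$ there, and fill the other positions from left to right using the transitions $\sigma$.

**ALGORITHM B** (for $c\ge1$). Repeat the following until $s_n$ has been written.

1. Toss a coin with probability $c/n$ of heads.
2. On heads, draw a word from $q$ and append it if it fits. On tails, or if the word does not fit, append one letter using the transitions $\sigma$.

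The constant insertion probability $c/n$ is the one for which CZC state their theorem.

Let $Q$ be the law of the output and let $L=Q/P$. The estimator $\widehat p$ is the average of $L^{-1}\mathbf 1_{\{N\ge c\}}$ over $K$ independent runs. Its relative error is $\mathrm{RE}=\sqrt{\mathrm{Var}(\widehat p)}/p$.

### *2.2 The error bound*

Define

$$\beta_{\min}=\min_{\mathbf v\in\mathcal V}\frac{q(\mathbf v)}{\sigma(\mathbf v)},\qquad W=\sum_{\mathbf v\in\mathcal V}\sigma(\mathbf v),\qquad \kappa=\beta_{\min}W.$$

Thus $0<\kappa\le1$, and $\kappa=1$ when $q$ is proportional to $\sigma$.

In asymptotic statements, the chain and $c$ are fixed, while $\mathcal V$, $q$ and $n$ depend on an index $m\to\infty$. When $p\to0$, an algorithm is called asymptotically optimal if, for each $\epsilon>0$, it achieves $\mathrm{RE}\le\epsilon$ with $\log K=o(|\log p|)$.

**Theorem 1.** *Let $n\ge c\ell$ and $p\le2^{-c}$. For Algorithm A (with $c=1$) and for Algorithm B, the estimator $\widehat p$ is unbiased and*

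$$\mathrm{RE}^2\le\frac1K\left(\frac{4e\,\ell^2}{\sigma_{\min}\,\kappa}\right)^c.\tag{2.1}$$

*Hence both algorithms are asymptotically optimal if $p\to0$ and $\log(\ell^2/\kappa)=o(|\log p|)$. In particular, they are asymptotically optimal if*

$$p\le\alpha^m\quad\text{for some }0<\alpha<1\text{ and all large }m,\tag{2.2}$$

$$\ell=e^{o(m)}\quad\text{and}\quad\kappa=e^{-o(m)}.\tag{2.3}$$

Lemma 1 of CZC is the last assertion, under the further hypothesis $\log n=e^{o(m)}$.

## 3. PALINDROMES AND INVERTED REPEATS

For a DNA word $\mathbf u$, let $\bar{\mathbf u}$ be its reverse complement. The inverted repeats are

$$\mathcal V=\{\mathbf u\mathbf z\bar{\mathbf u}:\ |\mathbf u|=m,\ d_1\le|\mathbf z|\le d_2\},$$

and $d_1=d_2=0$ gives the palindromes. The word bank of CZC draws $\mathbf u$ with probability proportional to either $\pi(u_1)\sigma(\mathbf u)\sigma(\bar{\mathbf u})$ or $\pi(u_1)\sigma(\mathbf u\bar{\mathbf u})$. It then chooses the gap length uniformly from $\{d_1,\ldots,d_2\}$, and generates $\mathbf z$ by continuing the chain from the letter before the gap.

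**Corollary 1.** *For either word bank, $\kappa\ge\sigma_{\min}^3$. If $1+d_2=e^{o(m)}$, then both algorithms are asymptotically optimal under (2.2), and (2.2) holds when $n=O(\gamma^m)$ for some $\gamma<\sigma_{\max}^{-1}$.*

CZC claim (2.2) for all $\gamma<\sigma_{\max}^{-2}$. That range is too wide, see Appendix B.

## 4. POSITION SPECIFIC WEIGHT MATRICES (PSWMs)

Give each word of length $m$ the score $S(\mathbf v)=\sum_{i=1}^mw_i(v_i)$, where the weights are integers in $[0,C]$ and $C>0$ is fixed. Let $M$ be the largest score, and let $\mathcal V=\{\mathbf v:S(\mathbf v)\ge t\}$ for an integer $t$ in $[0,M]$. For $\theta\ge0$, consider the tilted law

$$q_\theta(\mathbf v)=e^{\theta S(\mathbf v)}\pi(v_1)\sigma(\mathbf v)/\Lambda(\theta),$$

where $\Lambda(\theta)$ is the normalizing constant. Let $\mu(\theta)$ be its mean score. The word bank is $q_\theta$ conditioned on $\mathcal V$.

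**Corollary 2.** *Suppose that $\delta:=\mu(\theta)-t\ge0$ and that either*

*(i) $\theta=O(1)$ and $\delta=o(m)$, or*

*(ii) $\mu(\theta)\le M-1$ and $\delta=o(m/\log m)$.*

*Then $\kappa=e^{-o(m)}$, so both algorithms are asymptotically optimal under (2.2).*

*If $t\ge\mu(0)+\zeta m$ for a fixed $\zeta>0$, then $q_0\{S\ge t\}=O(\lambda^m)$ for some $0<\lambda<1$. For any such $\lambda$, (2.2) holds when $n=O(\gamma^m)$ with $\gamma<\lambda^{-1}$.*

CZC take $\delta=o(m)$ with $\delta/\sqrt m\to\infty$ and $t+\delta<M$. In that setting a non-integer threshold can be rounded up without loss. Their argument uses tilted transition probabilities that are bounded away from zero, which amounts to case (i). Their stated assumptions do not ensure this, and Appendix B shows that some restriction on $\theta$ is necessary. However, whenever their assumptions hold, replacing $\delta$ by $\min(\delta/2,m^{2/3})$ preserves them and gives case (ii) for large $m$.

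Case (ii) also includes $\delta=0$ for every integer $t$ with $\mu(0)<t<M$. This is the tilt that CZC recommend in practice but leave out of their analysis.

## 5. CO-OCCURRING MOTIFS

Let $\mathcal V_1$ and $\mathcal V_2$ be PSWM motifs of lengths $m$ and $r$, with word banks as in Section 4, and let

$$\mathcal V=\{\mathbf v\mathbf z\mathbf u:\ \mathbf v\in\mathcal V_1,\ \mathbf u\in\mathcal V_2,\ d_1\le|\mathbf z|\le d_2\}.$$

The words $\mathbf v$ and $\mathbf u$ are drawn independently from their banks, and the gap is generated as in Section 3.

**Corollary 3.** *Let $r/m$ be bounded away from zero and infinity, and let $1+d_2=e^{o(m)}$. Suppose that each motif has $\delta\ge0$ and satisfies (i) or (ii). Then both algorithms are asymptotically optimal under (2.2). For (2.2) to hold, it suffices that $n$ and the first motif satisfy the conditions in the last paragraph of Corollary 2.*

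## 6. DISCUSSION

The simplification lies in Step 2 of the proof below, which replaces the whole asymptotic analysis of $p$ in CZC. It adapts the classical argument that a waiting time has a geometric tail when its conditional chance of ending is bounded below, see Williams (1991, Section 10.11). The likelihood ratio bounds in Step 1 are essentially those of CZC, rederived here from the algorithms. Step 3 is the standard second moment bound, used for unions of events in Owen et al. (2019).

Besides being shorter, the proof gives a bound at each finite sequence length and allows p-values that decay more slowly than exponentially. We do not claim that the dependence on $\ell$ in (2.1) is sharp. Like the theorem of CZC, the bound concerns the estimator with the exact likelihood ratio, so it does not include any error from estimating the normalizing constant of a word bank.

## APPENDIX A: ASYMPTOTIC OPTIMALITY

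*Proof of Theorem 1.*

*Step 1: A lower bound for $L$.* Fix $\mathbf s$ with $N\ge c$ and mark $c$ non-overlapping words in it. One way for the algorithm to produce $\mathbf s$ is to insert exactly the marked words. Inserting $\mathbf v$ after a letter $x$ replaces the factor $\sigma(xv_1)\sigma(\mathbf v)$ of $P(\mathbf s)$ by $q(\mathbf v)$, which is at least $\beta_{\min}$ times as large.

Algorithm A selects the marked position with probability at least $1/n$. Algorithm B selects the marked positions through $c$ prescribed heads and at most $n-c$ prescribed tails. These have probability at least $(c/n)^c(1-c/n)^{n-c}\ge(c/n)^ce^{-c}$. Hence, for both algorithms,

$$L\ge\left(\frac{c\,\beta_{\min}}{en}\right)^c\quad\text{on }\{N\ge c\}.\tag{A.1}$$

In particular $Q>0$ on this event, so $\widehat p$ is unbiased.

*Step 2: A lower bound for $p$.* There are at most $\ell$ word lengths, so the words of some length $h$ contribute at least $W/\ell$ to $W$. Call a block of $\ell$ consecutive letters *good* if it begins with a word of $\mathcal V$. Given all preceding letters, the last of them being $x$, a block is good with probability at least

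$$\sum_{\mathbf v\in\mathcal V:\,|\mathbf v|=h}\sigma(xv_1)\sigma(\mathbf v)\ \ge\ \eta:=\sigma_{\min}W/\ell.$$

Let $k=\lfloor n/(c\ell)\rfloor\ge n/(2c\ell)$, and cut $s_1\cdots s_{ck\ell}$ into $c$ consecutive groups of $k$ blocks. Given all letters before it, a group has no good block with probability at most $(1-\eta)^k\le1/(1+k\eta)$. If every group has a good block, then $N\ge c$. Therefore

$$p\ge\left(\frac{k\eta}{1+k\eta}\right)^c.$$

Since $p\le2^{-c}$, this forces $k\eta\le1$, and so

$$p\ge\left(\frac{k\eta}{2}\right)^c\ge\left(\frac{n\,\sigma_{\min}W}{4c\,\ell^2}\right)^c.\tag{A.2}$$

*Step 3: Cancellation of $n$.* By (A.1) and then (A.2),

$$K\cdot\mathrm{RE}^2\le\frac{E_Q[L^{-2};N\ge c]}{p^2}=\frac{E_P[L^{-1};N\ge c]}{p^2}\le\frac1p\left(\frac{en}{c\,\beta_{\min}}\right)^c\le\left(\frac{4e\,\ell^2}{\sigma_{\min}\kappa}\right)^c.$$

This is (2.1). It gives $\mathrm{RE}\le\epsilon$ with $\log K=c\log(\ell^2/\kappa)+O(1)$. Under (2.2) and (2.3), this is $o(m)$, whereas $|\log p|\ge m|\log\alpha|$. $\Box$

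### *A.1 Gaps and inverted repeats*

Sections 3 and 5 use the same construction. A pair $(\mathbf v,\mathbf u)$ of words of fixed lengths, with $|\mathbf v|=m$, is drawn from a law $\nu$. A gap with one of $D=d_2-d_1+1$ lengths is then placed between them. If $x$ is the last letter of $\mathbf v\mathbf z$, then

$$q(\mathbf v\mathbf z\mathbf u)=D^{-1}\nu(\mathbf v,\mathbf u)\sigma(v_m\mathbf z),\qquad\sigma(\mathbf v\mathbf z\mathbf u)=\sigma(\mathbf v)\sigma(v_m\mathbf z)\sigma(xu_1)\sigma(\mathbf u).$$

For each gap length, $\sum_{\mathbf z}\sigma(v_m\mathbf z)=1$. The factor $D$ therefore cancels in $\beta_{\min}W$, leaving

$$\kappa\ge\sigma_{\min}\left(\min\frac{\nu(\mathbf v,\mathbf u)}{\sigma(\mathbf v)\sigma(\mathbf u)}\right)\sum\sigma(\mathbf v)\sigma(\mathbf u),\tag{A.3}$$

where the minimum and the sum are over the support of $\nu$.

*Proof of Corollary 1.* For both banks, $\nu(\mathbf u,\bar{\mathbf u})$ is proportional to $\sigma(\mathbf u)\sigma(\bar{\mathbf u})$ times a factor in $[\sigma_{\min}^2,1]$. Thus (A.3) gives $\kappa\ge\sigma_{\min}^3$. Since $\ell=2m+d_2$, (2.3) holds.

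For a given starting position and gap length, the last $m$ letters of an inverted repeat are determined by the first $m$. Hence $p\le nD\sigma_{\max}^m$, which gives (2.2) in the stated range. $\Box$

### *A.2 PSWMs*

We use one tail bound, valid for every tilt. Bounds of this type are well known, see Paulin (2015). The proof combines Doeblin's minorization argument with Chernoff's method.

**Lemma 1.** *Let $H=2C^2/\sigma_{\min}$. For all $\theta\ge0$ and $b\ge0$,*

$$q_\theta\{S\ge\mu(\theta)+b\}\le e^{-b^2/(2Hm)}.$$

*Proof.* Let $f_i(y)=E_{q_0}[\exp\{\theta\sum_{j>i}w_j(v_j)\}\mid v_{i+1}=y]$. Under $q_\theta$, the letters form a Markov chain with

$$q_\theta\{v_{i+1}=y\mid v_i=x\}=\frac{\sigma(xy)f_i(y)}{\sum_z\sigma(xz)f_i(z)}\ge\sigma_{\min}\frac{f_i(y)}{\sum_zf_i(z)}.$$

So, with probability $\sigma_{\min}$, each step can be drawn from a law that does not depend on the current letter. For $i\le j$, it follows that $E_{q_\theta}[w_j(v_j)\mid v_i=x]$ varies by at most $C(1-\sigma_{\min})^{j-i}$ as $x$ varies. The covariance of $w_i(v_i)$ and $w_j(v_j)$ is therefore at most $C^2(1-\sigma_{\min})^{j-i}$. Summing gives

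$$(\log\Lambda)''(\theta)=\mathrm{Var}_{q_\theta}(S)\le Hm\quad\text{for all }\theta\ge0.$$

Since $(\log\Lambda)'=\mu$, Taylor's theorem yields, for $\tau\ge0$,

$$E_{q_\theta}e^{\tau(S-\mu(\theta))}=e^{-\tau\mu(\theta)}\Lambda(\theta+\tau)/\Lambda(\theta)\le e^{Hm\tau^2/2}.$$

Apply Markov's inequality with $\tau=b/(Hm)$. $\Box$

*Proof of Corollary 2.* Scores are integers and $\mu(\theta)\ge t$. Markov's inequality for $Cm-S$ therefore gives $q_\theta\{S<t\}\le(Cm-t)/(Cm-t+1)$, so that $q_\theta\{S\ge t\}\ge1/(Cm+1)$. Take $b=m^{2/3}$. By Lemma 1, for large $m$,

$$q_\theta\{t\le S\le t+\delta+b\}\ge\frac1{2(Cm+1)}.$$

Every word in this event lies in $\mathcal V$ and has $\sigma(\mathbf v)\ge\Lambda(\theta)e^{-\theta(t+\delta+b)}q_\theta(\mathbf v)$. Also $q\ge q_\theta$ on $\mathcal V$, so $\beta_{\min}\ge\sigma_{\min}e^{\theta t}/\Lambda(\theta)$. Consequently

$$\kappa\ge\frac{\sigma_{\min}\,e^{-\theta(\delta+b)}}{2(Cm+1)}.\tag{A.4}$$

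In case (i), the right side is $e^{-o(m)}$.

In case (ii), the same conclusion follows once we show that $\theta=O(\log m)$. Under $q_\theta$, given the other letters, the probability of $v_i=x$ is proportional to $e^{\theta w_i(x)}$ times a factor in $[\sigma_{\min}^2,1]$. A letter that does not maximize $w_i$ thus has probability at most $\sigma_{\min}^{-2}e^{-\theta}$. Hence

$$1\le M-\mu(\theta)\le Cm|\mathcal X|\sigma_{\min}^{-2}e^{-\theta},$$

as required. Since $\ell=m$, (2.3) holds in both cases.

The last paragraph of the corollary follows from Lemma 1 with $\theta=0$ and $b=\zeta m$, together with $p\le n\,q_0\{S\ge t\}$. $\Box$

### *A.3 Co-occurring motifs*

*Proof of Corollary 3.* Here $\nu$ is a product law, so (A.3) gives $\kappa\ge\sigma_{\min}\kappa_1\kappa_2$, where $\kappa_j$ belongs to the bank for $\mathcal V_j$. Corollary 2 and $\ell=m+r+d_2$ now give (2.3). Every word of $\mathcal V$ begins with a word of $\mathcal V_1$, so the bound on $p$ at the end of Appendix A.2 applies with the first motif. $\Box$

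## APPENDIX B: TWO COUNTEREXAMPLES

In both examples, the four bases are independent and equally likely, and $c=1$.

*The range of $n$ for inverted repeats.* Take palindromes of length $2m$ and $n=5^m$. Each of $\lfloor n/(2m)\rfloor$ independent blocks is a palindrome with probability $4^{-m}$, so $p\to1$. Since $5<16=\sigma_{\max}^{-2}$, the range stated in Appendix D.1 of CZC does not imply (2.2).

*Unrestricted tilting.* Let $S$ count the letter $a$, and take $n=m$, $t=m-\lceil m^{2/3}\rceil$ and $\theta=m$. Then $\mu(\theta)=me^m/(e^m+3)<M$ and $\delta\sim m^{2/3}$, so the assumptions stated in Appendix D.2 of CZC hold.

Comparison with the word $a\cdots a$ shows that a word of score $t$ has $q(\mathbf v)\le e^{-\theta(m-t)}\le e^{-m^{5/3}}$. Algorithm A draws $s_1\cdots s_m$ from $q$, so

$$1+K\cdot\mathrm{RE}^2=p^{-2}\sum_{\mathbf v\in\mathcal V}\frac{16^{-m}}{q(\mathbf v)}\ge16^{-m}e^{m^{5/3}}.$$

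Since $|\log p|\le m\log4$, Algorithm A is not asymptotically optimal for this tilt.

## REFERENCES

Abadi, M. 2004. Sharp error terms and necessary conditions for exponential hitting times in mixing processes. *Ann. Probab.*, 32, 243–264.

Chan, H.P., Zhang, N.R. and Chen, L.H.Y. 2008. Importance sampling of word patterns in DNA and protein sequences. arXiv:0811.4447. Journal version in *J. Comput. Biol.*, 17 (2010). All numbering, comparisons and corrections above refer to the arXiv text.

Galves, A. and Schmitt, B. 1997. Inequalities for hitting times in mixing dynamical systems. *Random Comput. Dynam.*, 5, 337–347.

Karp, R.M. and Luby, M. 1983. Monte-Carlo algorithms for enumeration and reliability problems. *Proc. 24th IEEE Symp. Found. Comput. Sci.*, 56–64.

Owen, A.B., Maximov, Y. and Chertkov, M. 2019. Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Statist.*, 13, 231–254. arXiv:1710.06965.

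Paulin, D. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20. arXiv:1212.2015.

Reinert, G., Schbath, S. and Waterman, M.S. 2000. Probabilistic and statistical properties of words: An overview. *J. Comput. Biol.*, 7, 1–46.

Vergne, N. and Abadi, M. 2007. Poisson approximation for search of rare words in DNA sequences. arXiv:0711.2382.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press, Cambridge.
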